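# The number of points needed in a difference for estimating residual variance

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Estimation of residual variance is studied for an arbitrary fixed design in $d$ dimensions. The regression function has known Hölder smoothness $s$ and a known bound on its roughness relative to the noise. The errors are independent and identically distributed with bounded kurtosis. An average of squared differences on disjoint sets of boundedly many points is shown to be minimax among all estimators, up to a factor that depends neither on the design, the sample size nor the roughness bound. For $1<s\le2$ the smallest number of points per difference giving this property is exactly $3\times2^{d-1}$, although $d+2$ points suffice to remove a linear trend. With one point fewer, all difference-based estimators can be inconsistent in the minimax sense on designs where root-$n$ estimation is possible. The exact number is also found for $s\le1$ and for $d=1$. In the remaining cases we give bounds whose logarithms are asymptotically equal as $d\to\infty$.

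*Some key words:* Difference-based estimator; Finiteness principle; Minimax risk; Multidimensional design; Nonparametric regression; Residual variance.

## 1. INTRODUCTION

A difference-based estimator of the residual variance $\sigma^2$ is a sum of squared linear combinations, each involving a few observations (Rice, 1984; Gasser, Sroka & Jennen-Steinmetz, 1986; Hall, Kay & Titterington, 1990). Seifert, Gasser & Wolf (1993) asked which combinations should be used for a given finite design. On the line, for smoothness order $p$, they proved that divided differences of $p+1$ points are minimax among equally weighted differences of at most that many consecutive points. They left the choice of configurations in several dimensions open.

Configurations on lattices were studied by Hall, Kay & Titterington (1991) and Munk et al. (2005), and local linear residuals by Spokoiny (2002). Minimax rates are known for lattices (Wang et al., 2008; Cai, Levine & Wang, 2009). For random designs see Shen et al. (2020), Dobriban et al. (2026) and Aronow & Lopatto (2026). Buckley, Eagleson & Silverman (1988) treated general univariate designs and optimized over quadratic forms. None of these results says how large a configuration must be on a general design.

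Consider the model
$$y_i=r(x_i)+\varepsilon_i\qquad(i=1,\ldots,n),$$
where $x_1,\ldots,x_n\in\mathbb R^d$ are fixed and may coincide. The errors are independent and identically distributed, with mean zero, variance $\sigma^2>0$ and $E(\varepsilon_i^4)\le(\kappa+3)\sigma^4$ for a given $\kappa\ge0$. For $s>0$ put $p=\lceil s\rceil$ and
$$|r|_s=\max_{|\alpha|=p-1}\ \sup_{x\ne z}\frac{|\partial^\alpha r(x)-\partial^\alpha r(z)|}{|x-z|^{s-p+1}}.$$
We assume $|r|_s\le L\sigma$, with $s$ and $L>0$ known.

The polynomials of degree less than $p$ form a space of dimension $q=\binom{d+p-1}{d}$. Any $q+1$ points therefore carry a difference that removes them, and the univariate result suggests that $q+1$ is the right size. It is not. Let $m_1\le\cdots\le m_J$ be the degrees of the monomials of degree less than $p$ in $d-1$ variables, and put
$$N=\prod_{j=1}^J(p+1-m_j).\tag{1}$$
Thus $N=p+1$ for $d=1$, $N=(p+1)!$ for $d=2$, and $N=3\times2^{d-1}$ for $p=2$. We prove that minimaxity up to a constant on all designs requires at least $N$ points per difference. We also prove that $2^q$ points always suffice, and that $N$ suffice if $s\le2$ or $d=1$.

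These results are in §2. A case study in §3 contrasts an irregular planar design with lattices and random designs. Indefinite quadratic forms and normal errors are treated in §4.

## 2. DIFFERENCE-BASED ESTIMATORS

### 2·1. *Finite sample risk*

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$, $s$ and $\kappa$, whose values may change. For vectors, $|\cdot|$ is the Euclidean norm. We also write $r$ for the vector with entries $r(x_i)$. The risk of an estimator is
$$R(\hat\sigma^2)=\sup E(\hat\sigma^2/\sigma^2-1)^2,$$
the supremum being over all $\sigma$, $r$ and error distributions admitted in §1. Let $R^*$ be its infimum over all measurable estimators. Both depend on the design and on $L$.

*Definition* 1. A $K$-point estimator is a finite sum $\sum_j(a_j'y)^2$ in which each $a_j\in\mathbb R^n$ has at most $K$ nonzero entries.

The vectors $a_j$ may depend on the design and on $L$, and their supports may overlap. No normalization is imposed. In particular the zero estimator, whose risk is 1, is included.

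The largest mean of a difference, per unit of roughness, is
$$B(a)=\sup\{|a'r|:|r|_s\le1\}\in[0,\infty].$$
Suppose that $a_1,\ldots,a_k$ are unit vectors with disjoint supports and $B(a_j)\le b$, and let
$$\hat\sigma^2=k^{-1}\sum_{j=1}^k(a_j'y)^2.\tag{2}$$
The variables $a_j'\varepsilon$ are independent, with variance $\sigma^2$ and fourth moment at most $(\kappa+3)\sigma^4$. Expanding the squares gives
$$R(\hat\sigma^2)\le3\left(\frac{\kappa+2}{k}+\frac{4L^2b^2}{k}+L^4b^4\right).\tag{3}$$

For a set $S$ of indices and a vector $v$, define
$$\|v\|_S=\inf\{|f|_s:f(x_i)=v_i\text{ for }i\in S\},\qquad b(S)=\min\{B(a):|a|=1,\ \operatorname{supp}a\subset S\}.$$
The subscript is omitted when $S$ contains all indices. The restrictions to $S$ of the functions with $|f|_s\le1$ form a symmetric convex set, with gauge $\|\cdot\|_S$ and support function $B$. The separation theorem therefore gives
$$\|v\|_S\le\Big(\sum_{i\in S}v_i^2\Big)^{1/2}\Big/\,b(S)\qquad\text{if }b(S)>0.\tag{4}$$
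Let $\delta_i$ be the $i$th coordinate vector. The same theorem shows, for $\lambda>0$, that
$$\|\delta_i\|_S>\lambda\ \Longrightarrow\ B(a)<1/\lambda\ \text{ for some }a\text{ supported in }S\text{ with }i\text{th entry }1.\tag{5}$$

### 2·2. *The finiteness principle*

Call $K\ge2$ a finiteness number if there is a constant $\gamma\ge1$ such that, for all designs and all $v$,
$$\|v\|\le\gamma\max_{|S|\le K}\|v\|_S.\tag{6}$$
We use the following published results.

(a) For $d=1$, $p+1$ is a finiteness number (Whitney, 1934; see Shvartsman, 2008, §1).

(b) For $1<s\le2$, $3\times2^{d-1}$ is a finiteness number (Shvartsman, 1987; Brudnyi & Shvartsman, 2001).

(c) For all $d$ and $s$, $2^q$ is a finiteness number (Bierstone & Milman, 2007; Shvartsman, 2008, Theorem 1.2). This improves the bound in the fundamental work of Fefferman (2005).

These theorems are usually stated for a norm that also bounds the derivatives of order less than $p$. To obtain (6), replace each of the finitely many interpolants $f$ on the right by $\lambda^sf(x/\lambda)\chi(x)$, where $\chi$ is a fixed smooth cut-off equal to 1 near the origin. As $\lambda\to0$, its full norm is at most $C|f|_s+o(1)$. Apply the theorem to the points $\lambda x_i$ and scale back. Repeated points cause no difficulty, since inconsistent values are detected by a pair.

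### 2·3. *A minimax estimator*

*Definition* 2. Fix a finiteness number $K$. Let $k^*$ be the largest $k$ for which there are $k$ unit vectors with disjoint supports, each of size at most $K$, and with $LB(a_j)\le k^{-1/4}$. Let $\hat\sigma_*^2$ be the corresponding estimator (2). If there is no such $k$, put $k^*=0$ and $\hat\sigma_*^2=0$.

THEOREM 1. *For every design and every $L>0$,*
$$\frac{c}{1+k^*}\le R^*\le R(\hat\sigma_*^2)\le\frac{C}{1+k^*},$$
*where $c$ and $C$ depend only on $K$, $\gamma$ and $\kappa$.*

Thus $k^*$ acts as the residual degrees of freedom of the design. For the lower bound we show that, when good differences are scarce, a smooth function can imitate independent noise outside a small set while vanishing on that set.

LEMMA 1. *Let $b>0$, and suppose that there are no $k$ disjoint sets $S$ with $|S|\le K$ and $b(S)\le b$. Then there is a set $Z$ of at most $4K^2k$ indices such that every $v$ vanishing on $Z$ satisfies*
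$$\|v\|\le3\gamma^3K^{3/2}\,b^{-1}\max_i|v_i|.$$

*Proof.* Put $M=3\gamma^2K^{1/2}$ and $Z=\{i:\|\delta_i\|>M/b\}$. If $v$ vanishes on $Z$ and $|S|\le K$, the triangle inequality gives $\|v\|_S\le KMb^{-1}\max|v_i|$. The displayed bound follows from (6). It remains to bound $|Z|$.

Take a maximal disjoint family of sets with $|S|\le K$ and $b(S)\le b$. Its union $Z_0$ has fewer than $Kk$ elements. Let $Y$ be the complement of $Z_0$. Every $S\subset Y$ with $|S|\le K$ has $b(S)>b$. By (4), and by (6) applied to the subdesign $Y$,
$$\|\omega\|_Y\le\gamma K^{1/2}/b\qquad(\omega\in\{-1,1\}^n).\tag{7}$$

For each $i\in Z$, (6) and (5) provide a vector $a_i$ with at most $K$ nonzero entries, $i$th entry 1, and $B(a_i)\le\gamma b/M$. Join $i$ to the other elements of $Z$ in the support of $a_i$. This graph has average degree at most $2K-2$. By Turán's theorem it has an independent set of size $m\ge|Z|/(2K-1)$.

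Let $D$ be the $m\times n$ matrix whose rows are the corresponding $a_i'$. Among its columns are those of the identity matrix of order $m$, so $|D'u|\ge|u|$ for all $u$.

Suppose that $m\ge2Kk$. The vectors $u$ for which $D'u$ vanishes on $Z_0$ then form a space of dimension at least $m/2$. Let $u_1,u_2,\ldots$ be an orthonormal basis of it. Given $\omega$, use (7) to choose $f$ that equals $\omega$ on $Y$ and has $|f|_s\le2\gamma K^{1/2}/b$. Then
$$\sum_l(u_l'D\omega)^2=\sum_l(u_l'Df)^2\le|Df|^2\le\frac{4\gamma^4K}{M^2}\,m=\frac{4m}9.$$
The average of the left side over all $\omega$ is $\sum_l|D'u_l|^2\ge m/2$, a contradiction. Hence $m<2Kk$ and $|Z|\le4K^2k$. □

*Proof of Theorem* 1. The upper bound follows from (3).

For the lower bound, apply Lemma 1 with $k=1+k^*$ and $b=k^{-1/4}/L$. Put $t=k^{-1/4}/(6\gamma^3K^{3/2})$. Let the $g_i$ be standard normal and the $\omega_i$ random signs, all independent. Consider two hypotheses.

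Under the first, $\varepsilon_i=g_i$, while $r(x_i)=t\omega_i$ outside $Z$ and $r(x_i)=0$ on $Z$. By Lemma 1, for every realization of the signs there is such a function with $|r|_s\le L$. Here $\sigma^2=1$.

Under the second, $r=0$ and $\varepsilon_i=g_i+t\omega_i$. Here $\sigma^2=1+t^2$ and $E(\varepsilon_i^4)\le3\sigma^4$.

After averaging over the signs, the observations are independent under both hypotheses, and their distributions differ only on $Z$. Since $|Z|t^4\le1$, the chi-squared divergence of the second law from the first is
$$\{\cosh(t^2)\}^{|Z|}-1\le e^{1/2}-1.$$
The total variation distance is thus less than $\frac12$. Under one of the hypotheses, any estimator falls on the wrong side of $1+t^2/2$ with probability at least $\frac14$. Its relative error is then at least $t^2/4$. Hence $R^*\ge t^4/64$. □

Letting a random regression function imitate noise is the device used by Wang et al. (2008) for equidistant designs. Lemma 1 makes it available for every design.

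### 2·4. *A configuration with no redundant point*

We now construct $N$ points which carry essentially one good difference, and this difference uses all of them. For $p=2$ the construction proceeds by doubling, in the spirit of the examples showing that the number in §2·2(b) is sharp (Shvartsman, 1987; Brudnyi & Shvartsman, 2001). Sharpness in (6) concerns the interpolation of one particular data vector. Here every normalized difference on fewer points must be shown to have a much larger bias.

Below, $T^{O(1)}$ denotes a power of $T$ whose exponent depends only on $d$ and $s$.

LEMMA 2. *For every integer $T\ge2$ there are an integer $\rho\le T^{O(1)}$, a set $S$ of $N$ points in the ball $|x|\le\rho/2$, and a vector $a\in\mathbb R^S$ with the following properties.*

(i) *$B(a)\le C$, and $c\le|a_z|\le C$ for all $z\in S$.*

(ii) *Every $v\in\mathbb R^S$ is interpolated by a function $f$ supported in $|x|\le\rho$ with*
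$$|f|_s\le C\big(|a'v|+|v|/T\big).$$

*Proof.* Write $x=(\xi,w)\in\mathbb R\times\mathbb R^{d-1}$, and order the monomials in $w$ so that the $j$th has degree $m_j$. For $j=1,\ldots,J$ we construct a set $S_j$ of $\prod_{i\le j}(p+1-m_i)$ points satisfying (i), (ii) and the following further conditions.

(iii) All coordinates are rational, with numerators and denominators at most $T^{O(1)}$ in absolute value.

(iv) The set lies on $j$ lines $w=w_1,\ldots,w=w_j$, and the $i$th line carries at least $p+1-m_i$ points.

(v) For $i\le j$ there is a polynomial $Q_i(w)$, equal to the $i$th monomial plus a combination of earlier ones, which vanishes at $w_1,\ldots,w_{i-1}$ but not at $w_i$.

By (iii), any nonzero number obtained from the coordinates by boundedly many arithmetic operations has modulus between $T^{-O(1)}$ and $T^{O(1)}$.

Let $\chi$ be smooth, supported in the unit ball and equal to 1 on $|x|\le\frac12$. If $P$ is a polynomial of degree less than $p$ with coefficients bounded by $M$, then
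$$|P\chi(\cdot/\rho)|_s\le CM\rho^{\,p-1-s}\qquad(\rho\ge1).\tag{8}$$
The exponent in (8) is negative.

*The first set.* Let $S_1$ consist of the points $(0,0),\ldots,(p,0)$, and let $a$ be the ordinary $p$th difference. Any $v$ is a polynomial in $\xi$ of degree less than $p$, plus the value $a'v$ at the last point. Interpolate this value by a fixed bump function, and cut off the polynomial by (8) with a sufficiently large $\rho=T^{O(1)}$. This proves (i)–(v) for $j=1$.

Now suppose that $S_j$, $a$ and $\rho$ are given, with $j<J$. Put $m=m_{j+1}$, so that $1\le m\le p-1$. Regard $a$ as a signed measure, and write $a(f)=\sum_z a_zf(z)$.

*Moving one point.* By the triangular structure in (v), the next monomial can be corrected by $Q_1,\ldots,Q_j$ to a polynomial $Q_{j+1}$ of degree $m$ which vanishes at $w_1,\ldots,w_j$.

Let $\eta$ be a negative integer power of $T$, to be fixed below. A nonzero polynomial of degree less than $p$ cannot vanish on the whole grid $w_1+\eta\{0,\ldots,p\}^{d-1}$. Choose $w_{j+1}$ in this grid with $Q_{j+1}(w_{j+1})\ne0$. Take a point $z=(\xi_0,w_1)$ of $S_j$ and move it to $\tilde z=(\xi_0,w_{j+1})$. Call the resulting set $\tilde S$. Until $\eta$ is fixed, all factors $T^{O(1)}$ are independent of $\eta$.

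No nonzero polynomial of degree less than $m$ vanishes on $S_j$. Indeed, such a polynomial has the form $\sum_{m_i<m}u_i(\xi)Q_i(w)$ with $\deg u_i<m-m_i$. Conditions (iv) and (v) give $u_1=0$, then $u_2=0$, and so on.

Hence, by (iii) and Cramer's rule, there is a measure $\nu$ on $S_j$ with $|\nu|\le\eta T^{O(1)}$ such that $\delta_{\tilde z}-\delta_z-\nu$ annihilates the polynomials of degree less than $m$. Put
$$\mu=\frac{a_z}{1+\nu_z}(\delta_{\tilde z}-\delta_z-\nu),\qquad\tilde a=a+\mu.$$
The mass of $\tilde a$ at $z$ is zero, so $\tilde a$ is supported on $\tilde S$. If $\tilde z$ is identified with $z$, then $|\tilde a-a|\le\eta T^{O(1)}$. Subtracting from a function $g$ its Taylor polynomial of degree $m-1$ at $z$ gives
$$|\mu(g)|\le\eta T^{O(1)}\max_{|\alpha|=m}\sup|\partial^\alpha g|.\tag{9}$$

Since $p\ge2$, the interpolant in (ii) has gradient at most $C\rho^{s-1}|v|$. Its error at $\tilde z$ is therefore at most $\eta T^{O(1)}|v|$. The points of $S_j$ are separated by at least $T^{-O(1)}$, so this error can be removed by a bump of seminorm at most $\eta T^{O(1)}|v|$.

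Consequently, when $\eta$ is a sufficiently large negative power of $T$, the entries of $\tilde a$ have modulus between $c$ and $C$, and (ii) holds for $(\tilde S,\tilde a,\rho)$. Fix such an $\eta$, so small also that the factor $\eta T^{O(1)}$ in (9) is at most $(3\rho)^{m-s}$.

*Copying.* Let $S_{j+1}$ be the union of the translates of $\tilde S$ by $(3\rho l,0)$ for $l=0,\ldots,p-m$. Conditions (iii) and (v) hold. So does (iv), because the first line now carries at least $2p$ points and the new line carries $p+1-m$.

Let $\Delta$ be the forward difference in $\xi$ with step $3\rho$, and define the new vector by
$$a^+(f)=\tilde a(\Delta^{p-m}f).$$
Its entries are those of $\tilde a$ multiplied by signed binomial coefficients. If $|f|_s\le1$, then $g=\Delta^{p-m}f$ has $|g|_s\le2^p$, and its derivatives of order $m$ are bounded by $(3\rho)^{s-m}$. By (9),
$$|a^+(f)|\le|a(g)|+|\mu(g)|\le2^pB(a)+1.$$
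This proves (i).

*Interpolating.* Let $v$ be given on $S_{j+1}$, with restriction $v_l$ to the $l$th copy. Let $u$ be the polynomial of degree less than $p-m$ with $u(l)=\tilde a'v_l$ for $l=0,\ldots,p-m-1$. At the last copy,
$$\tilde a'v_{p-m}-u(p-m)=(a^+)'v.$$
Define
$$P(\xi,w)=u\Big(\frac{\xi-\xi_0}{3\rho}\Big)\frac{Q_{j+1}(w)}{\tilde a_{\tilde z}\,Q_{j+1}(w_{j+1})}.$$
This polynomial has degree less than $p$ and coefficients at most $T^{O(1)}|v|$. On $S_{j+1}$ it vanishes except at the copies of $\tilde z$, where its modulus is at most $C|v|$.

Thus $|v-P|\le C|v|$ on $S_{j+1}$. Moreover $\tilde a$, applied to $v-P$, gives zero on every copy but the last, where it gives $(a^+)'v$. Interpolate $v-P$ on each copy by (ii) for $\tilde S$. These interpolants have disjoint supports, and their sum has seminorm at most $C\{|(a^+)'v|+|v|/T\}$.

Finally add $P\chi(\cdot/\rho^+)$. Here $\rho^+=T^{O(1)}$ is chosen so large that $|x|\le\rho^+/2$ contains all the supports and the bound in (8) is at most $|v|/T$. This proves (ii) for $S_{j+1}$. The set $S_J$ has $N$ points. □

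### 2·5. *The number of points*

THEOREM 2. *Let $L=1$. For all integers $k\ge1$ and $T\ge2$ there is a design of $n=kN$ distinct points on which an $N$-point estimator has risk at most $C/n$, whereas every $(N-1)$-point estimator has risk at least*
$$c\min(1,T^4/n).$$
*The lower bound holds for each fixed error distribution, including the normal. If $d>4s$, there is $\theta=\theta(d,s)>0$ such that, for large $n$ and $T\le n^\theta$, the design can be taken in $[0,1]^d$.*

*Proof.* Put $\lambda=k^{-1/(4s)}$. Take $k$ translates of $\lambda S$, with $S$ from Lemma 2, such that the surrounding balls of radius $\lambda\rho$ are disjoint. These balls fit into the unit cube if $\lambda T^{O(1)}\le ck^{-1/d}$, which gives the last assertion.

On each translate the difference $a/|a|$ has $B\le Ck^{-1/4}$. The upper bound follows from (3).

The map $f\mapsto\lambda^sf(\cdot/\lambda)$ preserves the seminorm. A sum of functions with disjoint supports has seminorm at most twice the largest of theirs. Hence, for a vector $v$ with blocks $v_1,\ldots,v_k$,
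$$\|k^{-1/4}v\|\le C\max_l\big(|a'v_l|+|v_l|/T\big).\tag{10}$$

Let $\Pi$ act on each block as the orthogonal projection onto $a^\perp$, and let $\omega$ be a vector of independent random signs. Take $\sigma=1$. By (10), for small $c$ every realization of
$$r=ck^{-1/4}T\,\Pi\omega\tag{11}$$
comes from an admissible function.

If $u\in\mathbb R^S$ has $u_z=0$, then $(a'u)^2\le(|a|^2-a_z^2)|u|^2$. Applying this in each block, and using Lemma 2(i), we obtain
$$|\Pi u|^2\ge c|u|^2\quad\text{whenever }u\in\mathbb R^n\text{ has fewer than }N\text{ nonzero entries}.\tag{12}$$

Consider an $(N-1)$-point estimator $y'Ay$, where $A=\sum_ju_ju_j'$. Its bias is $r'Ar+\operatorname{tr}(A)-1$. If $\operatorname{tr}(A)<\frac12$, the squared bias at $r=0$ exceeds $\frac14$. Otherwise, by (11) and (12),
$$E(r'Ar)=c^2k^{-1/2}T^2\sum_j|\Pi u_j|^2\ge c'k^{-1/2}T^2.$$
Thus the biases at zero and at some admissible $r$ differ by at least $c'k^{-1/2}T^2$. One of them has modulus at least half of this. □

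If $T^4\ge n$, the risk of every $(N-1)$-point estimator is bounded away from zero, although $R^*\le C/n$. The diameter of these designs is allowed to grow with $n$; equivalently, they lie in the unit cube and $L$ is allowed to grow. When $d>4s$, a power of $n$ is lost even in the unit cube with $L=1$.

The restriction $d>4s$ in this last statement is necessary. Given any design in the unit cube, divide the cube into at most $n/(2q)$ equal cells of side at most $Cn^{-1/d}$. In each cell form as many disjoint groups of $q+1$ points as possible. For large $n$ this yields
$$\text{at least }cn\text{ disjoint unit differences of at most }q+1\text{ points with }B\le Cn^{-s/d}.\tag{13}$$
For $d\le4s$ and fixed $L$, their risk is $O(1/n)$ by (3).

*Definition* 3. Let $K^*(d,s)$ be the smallest $K$ for which there is a constant $C$ such that, for every design and every $L>0$, some $K$-point estimator has risk at most $CR^*$.

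THEOREM 3. *For all $d\ge1$ and $s>0$,*
$$N\le K^*(d,s)\le2^q.$$
*If $s\le2$ or $d=1$, then $K^*(d,s)=N$; that is,*
$$K^*(d,s)=\begin{cases}2&(s\le1),\\ 3\times2^{d-1}&(1<s\le2),\\ p+1&(d=1).\end{cases}$$
*For every fixed $s$, $\log_2K^*(d,s)\sim d^{\,p-1}/(p-1)!$ as $d\to\infty$.*

*Proof.* Theorem 2 gives $K^*\ge N$. By Theorem 1, $K^*$ is at most any finiteness number, and §2·2 gives the upper bounds; for $s\le1$ note that $q=1$. Finally $N\ge2^J$, where $J=\binom{d+p-2}{p-1}$ and $J/q=d/(d+p-1)\to1$. □

Table 1. *Points needed per difference; the number $q+1$ is in parentheses*

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|
| $0<s\le1$ | 2 (2) | 2 (2) | 2 (2) | 2 (2) |
| $1<s\le2$ | 3 (3) | 6 (4) | 12 (5) | 24 (6) |
| $2<s\le3$ | 4 (4) | 24 to 64 (7) | 288 to 1024 (11) | 6912 to 32768 (16) |

## 3. A CASE STUDY

### 3·1. *Six points in the plane*

Let $d=s=2$ and let $T$ be large. Take the flat triangle with vertices $(-1,0)$, $(0,1/T)$ and $(1,0)$, together with its translate by $(T,0)$. Put
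$$a=(1,-2,1,-1,2,-1)'.$$
For $|r|_2\le1$, each triangle contributes a horizontal second difference of modulus at most 1, and a vertical increment. The two vertical increments differ by at most 1 and enter with coefficients $\pm2$. Hence $B(a)\le4$.

If $a'v=0$, subtracting a multiple of the vertical coordinate leaves data that are linear in the horizontal coordinate on each triangle. The two linear functions have slopes $O(|v|)$, and can be joined across the gap with second derivative $O(|v|/T)$. As in (12), every unit difference $u$ on five of the points therefore has $B(u)\ge cT$. This includes all those which remove linear trends exactly. Omitting any point multiplies the bias of the squared difference by a factor of order at least $T^2$.

### 3·2. *Lattices*

On a cubic lattice of $n$ points in $[0,1]^d$, disjoint bumps show that every unit vector has $B\ge cn^{-s/d}$. For large $n$, ordinary $p$th differences along one axis attain this order on $cn$ disjoint sets. For fixed $L$, Theorem 1 gives the known order $\max(n^{-1},n^{-4s/d})$ for $R^*$, and $p+1$ points suffice.

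### 3·3. *Random designs*

Let the $x_i$ be independent, with a common density on $[0,1]^d$ that is bounded above and away from zero. The risks are computed given the design, so they are random variables. In this subsection the constants may also depend on $L$ and on the bounds for the density.

THEOREM 4. *Let $s>1$ and $d>4s$, fix $L$, and put $k_n=n^{4(s+1)/(d+4)}$. Then $k_nR^*$ is bounded above and away from zero in probability. A $(q+1)$-point estimator attains this order. Almost surely, every $q$-point estimator has risk at least* 1.

*Proof.* For the upper bound, divide the cube into $\lceil n^{1/d}\rceil^d$ equal cells of side $h$. The number of cells containing exactly $q+1$ points has mean at least $cn$, and variance $O(n)$ by the Efron–Stein inequality.

Put $\tau=(k_n/n)^{1/d}\le1$. Call such a cell good if two conditions hold. Its first $q$ points lie, after rescaling, in fixed small neighbourhoods of an interior configuration that is unisolvent for degree $p-1$. Its last point lies within $\tau h$ of the first. Given the allocation of points to cells, these events are independent and have probability at least $c\tau^d$. With probability tending to one there are thus at least $ck_n$ good cells.

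In a good cell, subtract from the last observation its prediction by polynomial interpolation at the other $q$ points. For $|r|_s\le1$, the interpolation error vanishes at the first point and has gradient at most $Ch^{s-1}$. The normalized difference therefore has $B\le C\tau h^s\le Ck_n^{-1/4}$, and (3) gives risk at most $C/k_n$.

For the lower bound, let $t_i$ be the supremum of $f(x_i)$ over the functions with $|f|_s\le1$ that vanish at all other design points. We claim that
$$\operatorname{pr}(t_i\le\tau n^{-s/d})\le C\tau^d\qquad(\tau>0).\tag{14}$$

Let $l\ge0$ be the smallest integer such that the ball about $x_i$ of radius $\rho=2^{-l}n^{-1/d}$ contains at most $p$ other points. Rescale this ball to the unit ball, and denote those points by $v_1,\ldots,v_j$ in order of increasing norm. Let $\phi$ be the angle between $v_1$ and $v_2$. Put $g=1$ if $j=0$, $g=|v_1|$ if $j=1$, and otherwise
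$$g=|v_1|\max(|v_2|,\tfrac12\sin\phi)\,|v_3|\cdots|v_j|.$$

Then $t_i\ge c\rho^sg$. To see this, multiply a bump by affine functions with unit gradient, one vanishing at each $v_e$ and equal to $|v_e|$ at the origin. The first two factors may be replaced by a single one vanishing on the line through $v_1$ and $v_2$. The distance of that line from the origin is at least $\frac12|v_1|\sin\phi$.

The set of ordered configurations with $g\le u$ has Lebesgue measure at most $Cu^d$. This is immediate for $j\le1$. For $j\ge2$, integrate first over $|v_1|$ in polar coordinates. What remains is at most $Cu^d$ times the integral of
$$\max(|v_2|,\tfrac12\sin\phi)^{-d}\prod_{e=3}^j|v_e|^{-d}\le C(\sin\phi)^{-1/2}\prod_{e=2}^j|v_e|^{-d+1/(2p)},$$
and this integral is finite.

If $l\ge1$, the ball of radius $2\rho$ contains at least $p+1-j$ further points. A union bound over the indices of all these points shows that the left side of (14) is at most
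$$C\tau^d+C\sum_{l\ge1}2^{-ld(p+1)}(\tau2^{ls})^d\le C\tau^d.$$

Now take $K=2^q$ in Definition 2. If $k^*\ge k$, each of $k$ disjoint differences has an entry of modulus at least $K^{-1/2}$. At the corresponding point, $t_i\le K^{1/2}k^{-1/4}/L$. By (14) and Markov's inequality,
$$\operatorname{pr}(k^*\ge k)\le Cn^{1+s}k^{-1-d/4}.$$
Hence $k^*=O_p(k_n)$, and Theorem 1 gives the lower bound.

Finally, almost surely no nonzero vector supported on at most $q$ design points annihilates all polynomials of degree less than $p$. A nonzero $q$-point estimator then has infinite risk. □

The upper bound uses close pairs with a polynomial correction, an idea found in Dobriban et al. (2026) and Aronow & Lopatto (2026). The latter obtain the same exponent for the unconditional risk with unknown design density, with a gap of $\exp\{C(\log n)^{1/2}\}$ between their bounds. Theorem 4 gives the exact order for the conditional risk, where the least favourable function may depend on the design. It does not close their gap.

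### 3·4. *Conclusions*

For bounded second derivatives, three points per difference give the optimal order on a lattice. For the random designs of §3·3, $d+2$ are necessary and sufficient. A guarantee for every design requires exactly $3\times2^{d-1}$. Removing polynomials keeps the risk finite, but in several dimensions this alone does not identify the good configurations.

## 4. SOME GENERALIZATIONS

### 4·1. *Indefinite quadratic forms*

The loss is not avoided by giving up nonnegativity. On the designs of Theorem 2, every estimator $y'Ay$, with $A$ symmetric and fewer than $N$ nonzero entries in each row, has risk at least $c\min(1,T^2/n)$.

As before, we may assume $\operatorname{tr}(A)\ge\frac12$. For $r$ as in (11), Khintchine's inequality and (12) give
$$E\sum_i|(Ar)_i|\ge ck^{-1/4}T\sum_i|A_{ii}|\ge c'k^{-1/4}T.$$
Fix a realization attaining at least this value. Let $\tilde r$ have entries $\pm ck^{-1/4}$, with the signs of $Ar$. By (10) it is admissible for small $c$, and so are $r_\pm=(r\pm\tilde r)/2$. The biases at $r_+$ and $r_-$ differ by $\tilde r'Ar\ge ck^{-1/2}T$, which proves the assertion.

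### 4·2. *Normal errors*

The lower bound in Theorem 1 used one nonnormal distribution. It remains valid when the errors are known to be normal, provided that $k=1+k^*\ge n^\theta$ for a fixed $\theta>0$. The constant then depends on $\theta$.

Following Wang et al. (2008), fix an integer $m\ge2/\theta$ and replace the signs by bounded variables $\omega_i$ whose first $2m-1$ moments are those of $N(0,1)$. Gauss–Hermite quadrature provides such variables. Put $t=c_0k^{-1/4}$, with $c_0$ small enough for Lemma 1 to make the first hypothesis admissible. Under the second hypothesis take $N(0,1+t^2)$ errors.

Taylor expansion of the normal density in $L^1$ bounds the total variation distance outside $Z$ by $C_mnt^{2m}\le C_mc_0^{2m}$. On $Z$ the chi-squared divergence is $(1-t^4)^{-|Z|/2}-1$. Both are small when $c_0$ is small, and the proof ends as before.

By (13), and since $K\ge N\ge q+1$, the condition on $k^*$ holds for every design in the unit cube when $L$ is fixed, $\theta<\min(1,4s/d)$ and $n$ is large.

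### 4·3. *Higher smoothness*

For $d\ge2$ and $s>2$ we have not determined $K^*$ exactly. The number $N$ in (1) is the value conjectured by Shvartsman (2008, Remark 4.1) for the smallest finiteness number. Whenever (6) holds with $K=N$, Theorems 1 and 2 give $K^*=N$ with no further argument.
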